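# Return Links and the Energy of Bounded-Range Data Collection in a Sparse Random Erasure Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sink must learn one bit from each of $N$ agents over erasure channels. The agents can also broadcast to one another over a random directed graph of erasure links with mean out-degree $c\ln N$. Yang, Kar and Grover gave a graph code with energy $\Theta(N\log\log N)$, against a lower bound of $\Omega(N)$. We ask how the energy depends on the mean number $k$ of links per agent that also work in reverse. We consider oblivious schemes, possibly nonlinear and arbitrarily interactive, in which each sent bit depends only on what happens within $\beta\ln N/\ln\ln N$ hops, for a fixed $\beta<1/2$. For fixed per-bit energies and every $k$, the minimum energy in this class is, with high probability,
$$\Theta\Big(N\log^*N+\frac{N\log\log N}{1+k}\Big).$$
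We also find the leading constants at both extremes. With erasure probability $\epsilon$, the optimal number of broadcasts per agent is asymptotic to $\ln\ln N/\ln(1/\epsilon)$ on the directed Erdős–Rényi graph, and to $\log^*N$ on the undirected one.

## I. Introduction

Suppose that $N$ agents each hold one bit and have an erasure channel to a remote sink. Working alone, they need $\Theta(N\log N)$ transmissions to deliver all the bits. Yang, Kar and Grover [1] let them cooperate over a directed Erdős–Rényi graph of logarithmic degree. In their $\mathcal{GC}$-3 graph code, each agent broadcasts its bit $\ln\ln N/\ln(1/\epsilon)+O(1)$ times, and then sends that bit and one local parity to the sink. Their lower bound for graphs of this density is linear in $N$.

Almost no link of this graph has a reverse link, so an agent has no short route by which to learn whether it has been heard. We ask whether this is the reason for the factor $\log\log N$, and how many return links are needed to reduce it. We answer both questions for oblivious schemes whose *range*, the distance over which information may travel, is at most a fixed fraction $\beta<1/2$ of the diameter.

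The problem goes back to Gallager [2], who collected all bits with $O(N\log\log N)$ broadcasts in a complete graph of binary symmetric channels. Goyal, Kindler and Saks [3] proved this optimal. Dutta, Kanoria, Manjunath and Radhakrishnan [4] proved a lower bound of the same order for parity in random planar networks. These lower bounds concern bit flips, and the first is false for erasures: Grossman, Haeupler and Mohanty [5] gave an erasure scheme with $O(N\log^*N)$ broadcasts. Their scheme recurses on cliques of a complete graph, so it does not apply to a locally tree-like graph. The erasure lower bounds in [6] are superlinear when degrees are bounded or the sink is many hops away, and neither holds here. We know of no earlier superlinear lower bound for the network of [1].

Several of our tools are borrowed. The converse uses conditional information cost and the rectangle property as in [7], a comparison of rate with error exponent as in the CEO problem [8], and a decomposition into distant neighborhoods as in [4]. The scheme uses local parities [1], [2], a cascade of error-reduction stages [9], and the idea of assigning more helpers to fewer unresolved bits [5]. Its analysis is a form of density evolution [10].

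For the class of schemes above, our contributions are the following:

- we show that the broadcast count of the $\mathcal{GC}$-3 code is optimal on its own ensemble, including the leading constant;
- we show that on the undirected ensemble the optimum is $(1+o(1))N\log^*N$, for every fixed erasure probability;
- we determine the order of the energy everywhere in between. In particular, energy $O(N\log^*N)$ is attainable exactly when $k=\Omega(\log\log N/\log^*N)$.

## II. System Model and Problem Formulation

Agent $i\in\{1,\dots,N\}$ holds an independent uniform bit $x_i$ and has a link to the sink. The agents form a directed graph $\mathcal G$, with out- and in-neighborhoods $\mathcal N_i^+$ and $\mathcal N_i^-$. Each link erases each bit independently with probability $\epsilon$. A transmission to the sink costs $E_1$, and a broadcast to all out-neighbors costs $E_2$. The sink sends nothing.

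We fix $\epsilon\in(0,1)$, $\beta\in(0,1/2)$ and $c,E_1,E_2>0$. Implied constants may depend on these, but not on $k$. We take $N$ large and write
$$d=c\ln N,\qquad L=\ln\ln N,\qquad \rho=\lfloor\beta\ln N/L\rfloor .$$
The function $\log^*y$ counts the applications of $\ln$ needed to bring $y$ to at most $1$. Information is measured in nats.

### A. Random Graphs with Return Links

Let $k=k(N)\in[0,d]$. Independently, each pair of agents receives both links with probability $k/N$, each one of the two links alone with probability $(d-k)/N$, and no link otherwise. The choice $k=d^2/N$ is the ensemble of [1], apart from self-loops, which carry no new information. The choice $k=d$ is the undirected ensemble.

Agents joined in both directions are *partners*, and $K_i$ is the number of partners of $i$. Distances and balls refer to the underlying undirected graph, whose maximum degree is $\Delta$. An agent $i$ is *regular* if $|\mathcal N_i^+|\ge d/2$ and its ball of radius $\rho+1$ induces a tree. Deleting $i$ splits this tree into *branches*, one for each neighbor. "With high probability" (w.h.p.) always refers to the choice of $\mathcal G$.

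**Lemma 1.** W.h.p., $\Delta=O(\ln N)$, $\sum_iK_i\le kN+o(N)$, and all but $N/\ln N$ agents are regular.

*Proof.* See Appendix B. ∎

### B. Data Gathering with Bounded Range

As in [1], schemes are designed for a known graph and are *oblivious*. In each slot a predetermined agent sends one bit, and it is also predetermined whether this is a broadcast or a transmission. The bit is any function of what that agent knows. If agent $i$ makes $a_i$ transmissions and $t_i$ broadcasts, the energy is
$$E=E_1A+E_2B,\qquad A=\sum_ia_i,\qquad B=\sum_it_i .$$

Let $W_v$ be the erasure pattern, over all slots, of the links entering $v$. A scheme has *range* $r$ if every bit sent by an agent is determined by the inputs, private random bits and patterns $W_v$ of the agents within distance $r$ of it. The number of exchanges is not limited. Every scheme with $r$ parallel rounds of broadcasts has range $r$, and the $\mathcal{GC}$-3 code has range $1$.

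For a target $p_{\rm tar}\in[1/N,1/2]$, we study
$$E^*(\mathcal G)=\min\{E:\ \text{the scheme has range }\rho,\ \Pr(\hat{\mathbf x}\ne\mathbf x)\le p_{\rm tar}\}.$$

### C. A Lower Bound on Energy Consumption

Define
$$\tau=\max\Big\{\log^*N,\ \frac{L}{(1+k)\ln(1/\epsilon)}\Big\}.$$

**Theorem 1 (Lower Bound).** Fix $\zeta\in(0,1)$. W.h.p., every scheme of range $\rho$ with $A\le N\tau^2$ and $B\le(1-\zeta)N\tau$ satisfies
$$\Pr(\hat{\mathbf x}=\mathbf x)\le\exp\big(-N^{1-2\beta-o(1)}\big).$$

*Proof.* Appendix A contains the proof, which has the following outline. An agent that sends $m$ bits reveals at most $m$ bits about its own erasures. For a typical agent $i$, the messages of the out-neighbors therefore say little about whether they heard $i$ at all. We compare their true law with their law when none of them hears $i$, which does not depend on $x_i$.

These neighbors can coordinate only through $i$. We show that each broadcast of $i$ increases the log-likelihood ratio of the two laws by at most one exponentiation, which gives the term $\log^*N$. Moreover, with probability $\epsilon^{K_it_i}$ the partners of $i$ hear nothing from it, so their feedback is useless. This gives the second term. ∎

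**Remark 1.** The underlying graph has diameter $(1+o(1))\ln N/L$, taken over its components [11]. The range restriction thus allows almost half the diameter. Beyond that radius, typical balls are no longer trees. We do not prove a lower bound for unrestricted range.

## III. Main Technique: Graph Codes with Acknowledgments

For a random binary linear code of dimension $\ell$ and length $n'$, erasure decoding fails with probability at most $2^\ell((1+\epsilon)/2)^{n'}$. Hence, for $y\ge1$, some code of length $O(\ell+y)$ fails with probability at most $e^{-y}$. We call its use *sending with reliability $y$*. Failure is detected and depends only on the erasure pattern.

Our building block is the following *graph code*. Put $\gamma=e^{-24/c}/32$ and $q=\lceil2+4/c\rceil$. Let $P$ be a set of regular agents. Each $j\in P$ holds a string $z_j$ of predetermined length at most $\ln N$. Each $v\in\mathcal N_j^+$ has an estimate $z_j^v$, and the sink has an estimate $z_j^0$.

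Write $d_j=|\mathcal N_j^+|$. The Gilbert–Varshamov argument gives a code $\mathcal C_j$ over the alphabet $\{0,1\}^q$, with coordinates indexed by $\mathcal N_j^+$ and distance above $d_j/2$. It has at least $2^{d_j(q/2-1)}\ge2^{\ln N}$ words, so it can encode $z_j$. Each agent $v$ transmits
$$y_v=\bigoplus_{j\in P\cap\mathcal N_v^-}\mathcal C_j(z_j^v)_v$$
with reliability $\ln(1/\gamma)$. This takes $O(N)$ transmissions. To find $z_i$, the sink forms the word
$$\Big(y_v\oplus\bigoplus_{j\in P\cap\mathcal N_v^-,\ j\ne i}\mathcal C_j(z_j^0)_v\Big)_{v\in\mathcal N_i^+},\tag{1}$$
filling undecoded entries arbitrarily, and takes the nearest word of $\mathcal C_i$.

In both schemes below, irregular agents transmit their bits with reliability $3\ln N$. This takes $O(N)$ transmissions.

### A. In-network Computing without Return Links

The following *one-way scheme* collects the bits of any set $P$ of regular agents.

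Choose at most $2N/L$ *collectors* so that each regular agent has one as an out-neighbor. To see that this is possible, select agents with probability $1/L$, and add an out-neighbor for each regular agent that is missed. The probability of a miss is at most $e^{-d/(2L)}\le1/L$. Assign each $j\in P$ to one of its collectors.

Each $j\in P$ broadcasts $x_j$
$$T=\Big\lceil\frac{\ln(4\Delta/\gamma)}{\ln(1/\epsilon)}\Big\rceil\le\frac{L}{\ln(1/\epsilon)}+O(1)$$
times. This gives the estimates $z_j^v$ of $z_j=x_j$. Each collector transmits its estimates of its assigned bits, as one block with reliability $2L$. This gives the estimates $z_j^0$. Missing estimates are set to $0$, and the graph code is applied. The total cost is $|P|T$ broadcasts and $O(N)$ transmissions.

### B. In-network Computing with Return Links

Here an agent may stop asking for help once it has verified that the sink will be able to reconstruct its state. Assume $k\ge k_0$, where $k_0$ is a large constant, and put $n=\lceil k/4\rceil$.

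The first $\lceil N/k\rceil$ agents are *hubs*. A *relay* is an agent with at most $2k$ partners, at least one of which is a hub. Each relay selects one such hub. An agent may have several roles, which use separate slots.

**Lemma 2.** For $k_0$ large enough, w.h.p. at most $2N/k$ agents have fewer than $n$ relays among their partners.

*Proof.* See Appendix B. ∎

A regular agent $j$ with at least $n$ such relays is a *client*. It selects a set $\mathcal R_j$ of exactly $n$ of them. The other regular agents use the one-way scheme, at total cost $O(N+NL/k)$.

**Parameters.** Let $h$ be the binary entropy function. Choose $\kappa\in(0,(1-\epsilon)/8]$ with $h(2\kappa)\le\frac14\ln(1/\epsilon)$, and set
$$\alpha=\tfrac12\min\Big\{\frac\kappa2,\frac{1-\epsilon}{16},\frac{\ln(1/\epsilon)}4\Big\},\qquad\lambda=\max\Big\{\ln\frac{10e}\kappa,\ln\frac4\gamma\Big\},\qquad C=\frac{\lambda+4}\alpha .$$
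Choose $u_*\ge\max\{e,2/\kappa,1/\alpha\}$ such that $C\ln u\le u/4$ for all $u\ge u_*$. Enlarge $k_0$ so that $n\ge\max\{4C,2/\kappa\}$. Define
$$u_0=2L/\alpha,\qquad u_{m+1}=\max\{u_*,\ C(\ln u_m+u_m/n)\}.$$
Then $u_{m+1}\le\max\{u_*,u_m/2\}$. Let $S$ be the first index with $u_S=u_*$. For $0\le m\le S$, put
$$\mu_m=\min\{u_m,n\},\qquad r_m=\lceil u_m/n\rceil,\qquad\theta_m=\kappa\mu_m\ge2 .$$
Put $g_m=\lceil\mu_m^2\rceil$ for $m<S$, and $g_S=1$. Since $\ln g_m+r_m+\lambda\le(\lambda+4)(\ln u_m+u_m/n)$, we have
$$u_m\le\mu_mr_m\le2u_m\quad(m\le S),\qquad g_me^{-\alpha u_{m+1}}\le e^{-r_m-\lambda}\quad(m<S).\tag{2}$$

**Stages.** Each client $j$ first broadcasts $x_j$ with reliability $r_0+\lambda$. We call this its *preamble*. Stages then run in the order $m=S,S-1,\dots,0$. The state of $j$ after stage $m$ is $\sigma_j^m\in\{x_j,\bot\}$, and initially $\sigma_j^{S+1}=x_j$.

In stage $m$, each relay is *active* independently with probability $\mu_m/n$. These choices are made in advance, are known to everyone, and will be fixed in Section IV. Each active relay divides the clients that selected it into at most $2k/g_m+1$ predetermined groups of size at most $g_m$. The stage has four steps.

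1. Each client $j$ broadcasts the *flag* $\mathbf 1\{\sigma_j^{m+1}\ne\bot\}$, repeated $r_m$ times.
2. Each active relay broadcasts one *report* per group. The report is $x_j$ for the first member $j$ whose preamble it decoded and from which it received flag $1$ in this stage. If there is no such member, the report is $\bot$.
3. The relay's hub stores these reports as *records*, or stores $\bot$ for each of them if decoding fails. It broadcasts the records as a reply to that relay.
4. The relay rebroadcasts the records, or announces that it failed to decode the reply.

In each of steps 2–4, the data for one relay form one block with reliability $r_m+\lambda$.

Consider the stage-$m$ records of the groups containing $j$. Define the *verdict* $V_j^m$ to be $b\in\{0,1\}$ if at least $\theta_m$ of them equal $b$ and fewer than $\theta_m$ equal $1-b$. If there is no such $b$, put $V_j^m=\bot$.

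Client $j$ sets $\sigma_j^m=\bot$ if the records it has learned force $V_j^m=\sigma_j^{m+1}$, whatever the remaining records are. Otherwise it sets $\sigma_j^m=x_j$. Thus, in every execution,
$$\sigma_j^m=\bot\quad\Longrightarrow\quad\sigma_j^{m+1}=V_j^m.\tag{3}$$

**Delivery.** A hub that is irregular, or has more than $\ln N$ bits of records, transmits its records with reliability $3\ln N$. Every other hub both broadcasts and transmits its records with reliability $2L$. The graph code is applied to these hubs, with the decoded strings as estimates.

Each client also broadcasts the final flag $\mathbf 1\{\sigma_j^0\ne\bot\}$ with reliability $\lambda$. An out-neighbor estimates $\sigma_j^0$ as $x_j$ if it decodes both the preamble and a final flag $1$, and as $\bot$ otherwise. The sink's estimate is always $\bot$. The graph code is applied once more, with $z_j=\sigma_j^0$.

Given the records and $\sigma_j^0$, the sink applies (3) repeatedly until it reaches a state other than $\bot$. That state is $x_j$.

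**Energy.** The halving property gives $\sum_{m<S}u_m\le2u_0$ and $\sum_{m<S}1/u_m=O(1)$. It also shows that $u_m\ge n$ for only $O(1+\ln(1+L/k))$ indices.

When $u_m<n$, we have $u_{m+1}\le\max\{u_*,2C\ln u_m\}$. Moreover, $2C\ln u\le4C\ln(u/(4C))$ for $u\ge(4C)^2$. So each step replaces $u_m/(4C)$ by at most its logarithm until it is bounded, and halving then finishes in $O(1)$ steps. Therefore
$$S\le\log^*N+O(1+\ln(1+L/k)).\tag{4}$$
The preamble and flags of a client take
$$\sum_mr_m+O(r_0)\le\log^*N+O(1+L/k)\tag{5}$$
broadcasts.

Steps 2–4 of stage $m$ take an expected $O\big(N(\mu_m/n)(k/g_m+r_m)\big)$ broadcasts. This is $O(N)$ for $m=S$, and $O(N/u_m+Nu_m/n)$ for $m<S$. The expected total is
$$O(N+NL/k).\tag{6}$$
The total length of the records is at most the number of these broadcasts. Delivery costs a constant times that length, plus $O(N+NL/k)$.

## IV. Analysis of the Error Probability

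**Theorem 2 (Upper Bounds).** For every $k\in[0,d]$, w.h.p. there are two oblivious schemes with error probability at most $1/N$:

(a) one of range $1$, with
$$A=O(N),\qquad B\le\frac{NL}{\ln(1/\epsilon)}+O(N);$$

(b) one of range $O(\ln L)$, with
$$A=O\Big(N+\frac{NL}{1+k}\Big),\qquad B\le N\log^*N+O\Big(N+\frac{NL}{1+k}\Big).$$

*Proof.* See Section IV-B. ∎

### A. Comparison of the Upper and the Lower Bounds

**Corollary 1.** W.h.p., the minimum energy of oblivious schemes of range $\rho$ is
$$E^*(\mathcal G)=\Theta\Big(N\log^*N+\frac{N\ln\ln N}{1+k}\Big).$$
Moreover, w.h.p.,
$$E^*(\mathcal G)=(1+o(1))\,E_2N\cdot\begin{cases}\ln\ln N/\ln(1/\epsilon),&\text{if }k\to0,\\ \log^*N,&\text{if }k\log^*N/\ln\ln N\to\infty.\end{cases}$$

*Proof.* Fix $\zeta\in(0,1)$. By Theorem 1, a feasible scheme has $A>N\tau^2$ or $B>(1-\zeta)N\tau$. Since $\tau\to\infty$, both cases give $E\ge(1-\zeta)E_2N\tau$. Theorem 2(b) matches this in order for all $k$, and to first order in the second regime. Theorem 2(a) matches it to first order in the first regime. ∎

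The ensemble of [1] lies in the first regime. On that ensemble, nonlinear processing and relaying within range $\rho$ cannot improve the leading term of the $\mathcal{GC}$-3 code. The second regime is reached when only a vanishing fraction of the links are reversible, for example at $k=\ln\ln N$.

### B. An Upper Bound on the Error Probability

In an application of the graph code, call a link $i\to v$ with $i\in P$ *clean* if $z_i^v=z_i$, and $z_j^v=z_j^0$ for all other $j\in P\cap\mathcal N_v^-$.

**Lemma 3.** Suppose that for each $i\in P$ there are independent events $F_{iv}$, $v\in\mathcal N_i^+$, determined before the graph code is sent. Suppose that $\Pr(F_{iv})\le\gamma$ and that $i\to v$ is clean outside $F_{iv}$. Then the sink recovers every $z_i$, except with probability at most $N^{-2}$.

*Proof.* Entry $v$ of (1) equals $\mathcal C_i(z_i)_v$ unless $F_{iv}$ occurs or $y_v$ is not decoded. These exceptions are independent over $v$, and each has probability at most $2\gamma$. An error in $z_i$ requires at least $d_i/4$ of them. This has probability at most
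$$2^{d_i}(2\gamma)^{d_i/4}\le(32\gamma)^{d/8}=N^{-3}.$$
A union bound over $i$ finishes the proof. ∎

To track independence across stages, say that a relay $w$ *owns* the following variables:

- its activity indicators;
- the erasures at $w$ of preambles, flags, and replies addressed to $w$;
- the erasures, at any receiver, of its own blocks in steps 2 and 4.

No variable has two owners. By (4), we may also assume $2S+5\le\rho$.

**Lemma 4.** For each client $j$, neighbor $p$ of $j$, and $0\le m\le S$, there is an event $U^m(j,p)$ such that:

(i) $\sigma_j^m=\bot$ outside $U^m(j,p)$;

(ii) $U^m(j,p)$ is determined by variables owned by relays within distance $2(S-m)+1$ of $j$, lying in branches of $j$ other than that of $p$;

(iii) $\Pr(U^m(j,p))\le e^{-\alpha u_m}$.

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* We verify the hypothesis of Lemma 3 for each application of the graph code. Below, $j$ ranges over $P\cap\mathcal N_v^-$.

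*One-way scheme.* Let $F_{iv}$ be the event that $v$ misses all $T$ broadcasts of some $j$, or that the collector of some $j\ne i$ misses all $T$ broadcasts of $j$ or has its block lost. Then $\Pr(F_{iv})\le\Delta(2\epsilon^T+e^{-2L})\le\gamma$.

*Records.* Let $F_{iv}$ be the event that $v$ fails to decode the records of some $j$, or that the sink fails to decode those of some $j\ne i$. Given the activity indicators, $\Pr(F_{iv})\le2\Delta e^{-2L}\le\gamma$.

*Final states.* Let $F_{iv}$ be the event that $v$ fails to decode the preamble or final flag of $i$, or that $U^0(j,v)$ occurs for some $j\ne i$. Outside this event, each $j\ne i$ has state $\bot$, so both $v$ and the sink estimate it as $\bot$. Also $\Pr(F_{iv})\le2e^{-\lambda}+\Delta e^{-2L}\le\gamma$.

In each case, the agents that determine $F_{iv}$ lie in the branch of $v$ in the tree around $i$. For different $v$, these events use disjoint sets of erasures and activity indicators, so they are independent. Counting also the blocks sent with reliability $3\ln N$, each scheme has error probability at most $5N^{-2}$.

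Part (a) is the one-way scheme applied to all regular agents. It also gives (b) when $k<k_0$.

For $k\ge k_0$, Markov's inequality gives a choice of activity indicators for which both the error probability and the cost in (6) are at most three times their means. Fix this choice. The scheme is now oblivious, and its cost follows from (5), (6) and the cost of delivery. Each step extends dependence by at most one hop, so the range is at most $4S+O(1)=O(\ln L)$. ∎

## V. Conclusions

For oblivious schemes of range at most $\beta\ln N/\ln\ln N$, with $\beta<1/2$, we have found the order of the minimum energy for every density of return links. Without return links, the broadcast count of the $\mathcal{GC}$-3 code is optimal to first order. With enough of them, the optimum is $(1+o(1))\log^*N$ broadcasts per agent. Two questions remain open: the leading constant between these regimes, and whether schemes of unrestricted range can do better.

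## Appendix A: Proof of Theorem 1

Fix a graph satisfying Lemma 1. By averaging, we may fix the scheme's random bits. The remaining *primitive variables* are the inputs and the erasure indicators, and they are independent.

Let $M_v$ consist of all bits that $v$ broadcasts or transmits, and put $\mathbf M_i=(M_v)_{v\in\mathcal N_i^+}$. Call $x_i$ and $(W_v)_{v\in\mathcal N_i^+}$ the *hidden variables* of $i$. Let $\Xi_i$ consist of all other primitive variables. Let $Z_{iv}$ indicate that all $t_i$ broadcasts of $i$ are erased at $v$, and define
$$J_i=\sum_{v\in\mathcal N_i^+}I(\mathbf M_i;Z_{iv}\mid\Xi_i,x_i).$$

**Lemma 5.** $\sum_iJ_i\le A+B$.

*Proof.* Let $\Omega_v$ consist of all primitive variables except $W_v$. For $v\in\mathcal N_i^+$, it contains $(\Xi_i,x_i)$ and is independent of $Z_{iv}$. By induction over slots, $(M_v,\Omega_v)$ determines every bit sent in the network. Hence
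$$I(\mathbf M_i;Z_{iv}\mid\Xi_i,x_i)\le I(\mathbf M_i;Z_{iv}\mid\Omega_v)=I(M_v;Z_{iv}\mid\Omega_v).$$
The variables $Z_{iv}$, $i\in\mathcal N_v^-$, are independent given $\Omega_v$. So the right side, summed over $i$, is at most $H(M_v)\le a_v+t_v$. Now sum over $v$. ∎

We next study a *star experiment*. A center holds a bit $x$ and broadcasts $b_1,\dots,b_t$ to finitely many leaves over independent erasure channels. The leaves also have independent, finite-valued private randomness.

Leaf $v$ emits a string $M_v^0$ at the start and a string $M_v^s$ after $b_s$. Each string is a function of the leaf's randomness and its receptions so far. The bit $b_s$ is a function of $x$ and the earlier strings of a fixed set $F$ of $K$ leaves.

Let $M$ be the collection of all strings, with law $P_x$. Let $Z_v$ indicate that leaf $v$ receives only erasures, and put $\delta=\epsilon^t$. Write $\exp^{(t)}$ for the $t$-fold iterate of $\exp$.

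**Lemma 6.** Suppose $\sum_vI(M;Z_v)\le J$ under both values of $x$. Then
$$\sum_m\min\{P_0(m),P_1(m)\}\ge\tfrac12e^{-\Psi}$$
for each of the choices

(a) $\Psi=8(1+J)\delta^{-(K+1)}$;

(b) $\Psi=\exp^{(t)}(\ln\Gamma)$, where $\Gamma=24(t+1)(1+J/\delta)$.

*Proof.* Let $Q=\prod_vQ_v$ be the law of $M$ given that every $Z_v=1$. It does not depend on $x$. It suffices to show, for each $x$, that
$$Q\{P_x(M)\ge e^{-\Psi}Q(M)\}\ge3/4,\tag{7}$$
since the two events then intersect in $Q$-measure at least $1/2$. We write $y^\pm=\max\{\pm y,0\}$ and note that $y^-\le e^{-y}$.

*Part (a).* We have $P_x(m_F)\ge\delta^KQ(m_F)$ for every value $m_F$ of $M_F$. The strings $M_F$ determine the center's bits and are independent of the other leaves' randomness and erasures. Given $M_F$, the other leaves are therefore independent. Denote their laws by $P_v(\cdot\mid M_F)$.

For $v\notin F$, keeping only the term $Z_v=1$ in the mutual information gives
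$$I(M;Z_v)\ge I(M_v;Z_v\mid M_F)\ge\delta\,\mathbb E_{P_x}D\big(Q_v\|P_v(\cdot\mid M_F)\big)\ge\delta^{K+1}\,\mathbb E_QD\big(Q_v\|P_v(\cdot\mid M_F)\big).$$
By the chain rule,
$$D(Q\|P_x)\le K\ln(1/\delta)+J\delta^{-(K+1)}\le\Psi/8 .$$
Hence $\mathbb E_Q(\ln(Q/P_x))^+\le\Psi/8+1\le\Psi/4$, and Markov's inequality gives (7).

*Part (b).* Fix $x$. A history $\eta$ of $M^{\le s}$ determines $b_1,\dots,b_s$. Let $p_v(\eta)$ be the probability that leaf $v$, fed these bits through its channel, emits its part of $\eta$. Let $q_v(\eta)$ be the same probability given $Z_v=1$. The event $M^{\le s}=\eta$ is the intersection of these independent single-leaf events. Thus
$$P_x(\eta)=\prod_vp_v(\eta),\qquad Q(\eta)=\prod_vq_v(\eta),\qquad P_x(\eta,Z_v=1)=\delta q_v(\eta)\prod_{w\ne v}p_w(\eta).\tag{8}$$
On the support of $Q$, define $\Lambda_{v,s}=p_v(M^{\le s})/q_v(M^{\le s})$. Then $\Lambda_{v,s}\ge\delta$ and $\Lambda_{v,0}=1$.

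Fix $s\ge1$. Given $M^{<s}$, the strings $M_v^s$ are independent under both measures. Put $X_v=\ln(\Lambda_{v,s-1}/\Lambda_{v,s})$. Under $Q$ and given $M^{<s}$, the $X_v$ are independent and satisfy
$$\mathbb Ee^{-X_v}\le1,\qquad\mathbb EX_v=D_v:=D\big(Q(M_v^s\mid M^{<s})\,\|\,P_x(M_v^s\mid M^{<s})\big).$$
Under $P_x$, given $M^{<s}$ and $Z_v=1$, the string $M_v^s$ has its conditional $Q$-law. Keeping the terms with $Z_v=1$ and using (8), we get
$$J\ge\sum_vI(M_v^s;Z_v\mid M^{<s})\ge\delta\,\mathbb E_Q\sum_vD_v\prod_{w\ne v}\Lambda_{w,s-1}.\tag{9}$$

To use (9), we need a lower bound on all the products with one factor omitted. Define
$$Y_s=\Big(\sum_vX_v\Big)^++\max_vX_v^-,\qquad G_s=Y_1+\dots+Y_s,\qquad G_0=0 .$$
Both $\sum_wX_w$ and every $\sum_{w\ne v}X_w$ are at most $Y_s$. By induction,
$$\prod_w\Lambda_{w,s}\ge e^{-G_s},\qquad\prod_{w\ne v}\Lambda_{w,s}\ge e^{-G_s}\quad\text{for all }v.\tag{10}$$

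Conditionally on $M^{<s}$, independence gives
$$\mathbb E\Big(\sum_vX_v\Big)^+\le\sum_vD_v+\mathbb Ee^{-\sum_vX_v}\le\sum_vD_v+1 .$$
Since $e^y\ge2y$ and $e^{-y}-1+y\ge0$ for all real $y$, we also have
$$\max_vX_v^-\le1+\sum_v(e^{-X_v}-1+X_v).$$
The right side has conditional mean at most $1+\sum_vD_v$. Combining these two estimates with (9) and (10) yields
$$\mathbb E_Q\big[e^{-G_{s-1}}Y_s\big]\le2+2J/\delta .$$

By Markov's inequality and a union bound, with $Q$-probability at least $3/4$ we have $Y_s\le(\Gamma/3)e^{G_{s-1}}$ for all $s\le t$. On this event, $y_s=G_s+\ln\Gamma$ satisfies
$$y_s\le y_{s-1}+\tfrac13e^{y_{s-1}}\le e^{y_{s-1}}.$$
Hence $G_t\le\exp^{(t)}(\ln\Gamma)$, and (10) gives (7). ∎

**Lemma 7.** If $i$ is regular, then given $\Xi_i$, the messages $\mathbf M_i$ arise from a star experiment with $t=t_i$ and $K=K_i$.

*Proof.* The hidden variables of $i$ are located within distance $1$ of $i$. Since the range is $\rho$, all bits sent from outside the ball of radius $\rho+1$ are functions of $\Xi_i$.

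The ball is a tree. So the branch of $v\in\mathcal N_i^+$ hears only itself, the outside of the ball, and the link $i\to v$. By induction over slots, each bit sent by $v$ is a function of $\Xi_i$, its earlier receptions from $i$, and the erasures on its other incoming links. These last erasures serve as the leaf's private randomness.

The branch of any other neighbor contains no hidden variable and does not hear $i$, so its bits are functions of $\Xi_i$. Hence each broadcast of $i$ is a function of $\Xi_i$, $x_i$ and the earlier broadcasts of its partners. Cutting each $M_v$ at the slots in which $i$ broadcasts gives the strings $M_v^s$. ∎

We finish the proof of Theorem 1 in three steps.

**Step 1: Many agents broadcast too little.** If $\tau=\log^*N$, call $i$ *weak* when $t_i\le(1-\zeta/2)\log^*N$. Otherwise, call $i$ weak when
$$(K_i+1)t_i\ln(1/\epsilon)\le(1-\zeta/2)L .$$
Suppose that fewer than $\zeta N/8$ agents are weak. In the first case, this immediately contradicts $B\le(1-\zeta)N\tau$. In the second, the Cauchy–Schwarz inequality and Lemma 1 give
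$$B\ge\frac{(1-\zeta/2)L}{\ln(1/\epsilon)}\cdot\frac{(1-\zeta/8)^2N^2}{\sum_i(K_i+1)}>(1-\zeta)N\tau,$$
again a contradiction.

We have $A+B\le2N\tau^2$ and $\tau\to\infty$. By Lemmas 1 and 5, all but $o(N)$ agents are regular and satisfy $a_i,J_i\le\tau^3$. So $\Omega(N)$ weak agents have these properties.

A ball of radius $2\rho+2$ contains at most $(\Delta+1)^{2\rho+2}\le N^{2\beta+o(1)}$ agents. We can therefore greedily select a set $\mathcal I$ of at least $N^{1-2\beta-o(1)}$ such agents whose balls of radius $\rho+1$ are disjoint.

**Step 2: Each selected bit remains uncertain.** Fix $i\in\mathcal I$. By Markov's inequality, with probability at least $1/2$ over $\Xi_i$, its star experiment satisfies the hypothesis of Lemma 6 with $J=4\tau^3$.

If $\tau=\log^*N$, use Lemma 6(b). Here $\ln\Gamma=O(\log^*N)$, so
$$\log^*\Psi=t_i+\log^*(\ln\Gamma)\le\log^*N-3,$$
and hence $\Psi<\ln\ln N$. Otherwise use Lemma 6(a), which gives $\Psi=O\big(L^3(\ln N)^{1-\zeta/2}\big)$. In both cases $\Psi=o(\ln N)$.

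Independently of this, all transmissions of $i$ are erased with probability $\epsilon^{a_i}\ge N^{-o(1)}$. The minimum error in testing two equally likely laws is $\frac12\sum\min\{P_0,P_1\}$. Consequently, any estimate of $x_i$ from $\Xi_i$, $\mathbf M_i$ and the sink's receptions from $i$ is wrong with probability at least
$$\tfrac18\epsilon^{a_i}e^{-\Psi}\ge N^{-o(1)},\tag{11}$$
uniformly over $i\in\mathcal I$.

**Step 3: The selected bits are independent tests.** Let $O_i$ consist of $\mathbf M_i$, the sink's receptions from $i$, and the non-hidden primitive variables of the agents within distance $\rho+1$ of $i$. The pairs $(x_i,O_i)$, $i\in\mathcal I$, are functions of the primitive variables of disjoint balls. They are therefore independent of each other and of the primitive variables outside these balls.

Give the sink all the $O_i$ and those outside variables. It can then reproduce its actual observations. Indeed, it knows its receptions from $\mathcal I$ and the messages of all out-neighbors of $\mathcal I$. No remaining agent hears a member of $\mathcal I$, so the remaining agents can be simulated slot by slot.

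The posterior law of $(x_i)_{i\in\mathcal I}$ is a product, so (11) gives
$$\Pr(\hat{\mathbf x}=\mathbf x)\le\big(1-N^{-o(1)}\big)^{|\mathcal I|}\le\exp\big(-N^{1-2\beta-o(1)}\big).\qquad∎$$

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Degrees are binomial with mean at most $2d$, so the Chernoff bound gives $\Delta=O(\ln N)$ w.h.p. The sum $\sum_iK_i$ has mean at most $kN$ and variance at most $2kN$, so Chebyshev's inequality gives the second claim.

An agent has out-degree below $d/2$ with probability $N^{-\Omega(1)}$. If its ball of radius $\rho+1$ is not a tree, the ball contains a cycle joined to the agent by a possibly empty path, with $\ell\le2\rho+3$ edges in total. This subgraph has $\ell-1$ vertices other than the agent, and there are $O(\rho^2)$ possible shapes. Its probability of occurring is at most
$$O(\rho^2)(2d)^{2\rho+3}/N=N^{2\beta-1+o(1)}.$$
The expected number of irregular agents is therefore $N^{1-\Omega(1)}$, and Markov's inequality applies. ∎

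*Proof of Lemma 2.* Fix an agent $j$. Except with probability $e^{-\Omega(k)}+O(k^3/N)$, its partner set $H$ has size in $[3k/4,2k]$ and no two members of $H$ are partners.

Condition on such an $H$. Independently for each $w\in H$, the set of partners of $w$ outside $H\cup\{j\}$ has size at most $2k-1$ and contains a hub with probability at least
$$1-e^{-1}-e^{-\Omega(k)}-o(1)\ge0.6 .$$
The Chernoff bound then gives at least $n$ relays in $H$, except with probability $e^{-\Omega(k)}$. So the number $X$ of exceptional agents has mean at most $N/k$ when $k_0$ is large.

Resampling one pair changes its partnership status with probability at most $2k/N$. Such a change alters $X$ by at most two plus the number of other partners of the two endpoints. That number is independent of the pair and has second moment $O(k^2)$. The Efron–Stein inequality gives $\operatorname{Var}X=O(Nk^3)$. Hence $\Pr(X>2N/k)=O(k^5/N)=o(1)$. ∎

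## Appendix C: Proof of Lemma 4

We use downward induction on $m$, and drop the subscript from $\mu_m,r_m,\theta_m$.

Call $w\in\mathcal R_j\setminus\{p\}$ *alert* if it is active in stage $m$ and receives at least one of the $r$ flags of $j$ in that stage. Call it *faulty* if it is active and either of the following occurs:

- one of four decodings fails: the preamble of $j$ at $w$, the stage-$m$ reports of $w$ at its hub, the reply at $w$, or the rebroadcast at $j$;
- $U^{m+1}(j',w)$ occurs for another member $j'$ of the group of $j$ at $w$.

The second condition is void for $m=S$, because $g_S=1$. Let $U^m(j,p)$ be the event that at least $\theta-1$ of these relays are faulty, or fewer than $2\theta$ are alert.

*Proof of (i).* Suppose that $U^m(j,p)$ does not occur. Discard $p$ and the faulty relays, which together number fewer than $\theta$.

At each remaining active relay, the other members of the group of $j$ enter the stage in state $\bot$, by induction. The record of that group is therefore $\sigma_j^{m+1}$ if the relay is alert, and $\bot$ otherwise. Client $j$ learns all these records, and more than $\theta$ of them come from alert relays.

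Whatever the discarded records are, the verdict equals $\sigma_j^{m+1}$, both when this state is a bit and when it is $\bot$. Thus $\sigma_j^m=\bot$.

*Proof of (ii).* The status of $w$ depends on variables owned by $w$ and on the events $U^{m+1}(j',w)$. Root the tree around $j$ at $j$. By induction, those events involve only relays strictly below $w$ and within distance $2(S-m)+1$ of $j$. This proves (ii). It also shows that different relays in $\mathcal R_j\setminus\{p\}$ have independent statuses, and that the activity of $w$ is independent of its two fault conditions.

*Proof of (iii).* By induction and (2), each relay is faulty with probability at most $(\mu/n)\,5e^{-r-\lambda}$. The expected number of faulty relays is thus at most $\theta e^{-r}/(2e)$. Since $\theta-1\ge\theta/2$, the Chernoff bound $\Pr(X\ge a)\le(e\,\mathbb EX/a)^a$ gives
$$\Pr(\text{at least }\theta-1\text{ relays are faulty})\le e^{-\kappa\mu r/2}.$$

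The number of alert relays is binomial, with $n-1$ or $n$ trials and success probability $(\mu/n)(1-\epsilon^r)$. There are two cases.

- If $r=1$, its mean is at least $(1-\epsilon)\mu/2\ge4\theta$. It falls below $2\theta$ with probability at most $e^{-(1-\epsilon)\mu/16}$.
- If $r\ge2$, then $\mu=n$ and all relays are active. There are at most $e^{nh(2\kappa)}$ possible alert sets of size below $2\kappa n$. Each requires at least $n-1-2\kappa n\ge n/2$ relays to miss all $r$ flags. The probability is at most $e^{nh(2\kappa)}\epsilon^{rn/2}\le\epsilon^{\mu r/4}$.

By the definition of $\alpha$, together with (2) and $u_m\ge1/\alpha$,
$$\Pr(U^m(j,p))\le2e^{-2\alpha\mu r}\le2e^{-2\alpha u_m}\le e^{-\alpha u_m}.\qquad∎$$
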